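\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\At}{\widetilde{A}}
\newcommand{\Pt}{\widetilde{P}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\title{Scaling nonnegative random matrices:\\ sharp concentration of the scaling factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a random $M\times N$ matrix is scaled to prescribed row and column sums, its scaling factors concentrate around those of its mean. Landa proved this for entries in $[a,b]$ that are independent within each row and within each column. Under the same hypotheses, we determine the worst-case relative error of the scaling factors up to universal constants, for all prescribed sums, provided that $\min\{M,N\}$ is large and at least $(b/a)^4$. The answer involves only the largest prescribed sums. For doubly-stochastic scaling no restriction on $b/a$ is needed: the sharp rate is $(b/a-1)\sqrt{\log N/N}$, where the earlier bound grows like $(b/a)^{11/2}$, and convergence is guaranteed exactly when $b/a=o(\sqrt{N/\log N})$. For independent entries, the same upper bound holds when only the means lie in $[a,b]$, so the matrix may be sparse. We also treat sub-exponential entries, find the exact tail condition for convergence under i.i.d.\ multiplicative noise, and remove the logarithm from Landa's operator norm bound.
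\end{abstract}

\section{Introduction}
Matrix scaling adjusts a nonnegative matrix $A\in\mathbb{R}^{M\times N}$ to given row sums $\br$ and column sums $\bc$ by multiplying it on both sides by positive diagonal matrices. We take $\br$ and $\bc$ positive and, without loss of generality, $\|\br\|_1=\|\bc\|_1=1$. Doubly-stochastic scaling is then the case $M=N$, $r_i=c_j=1/N$. We write $D(\mathbf{v})$ for the diagonal matrix with diagonal $\mathbf{v}$.

\begin{defn}[Matrix scaling]
Positive vectors $(\bx,\by)$ are \emph{scaling factors} of $A$ if $P=D(\bx)AD(\by)$ has row sums $\br$ and column sums $\bc$.
\end{defn}

A matrix with zero entries may have no scaling factors, but a positive one always does.

\begin{thm}[Existence and uniqueness~\cite{Sinkhorn}]\label{thm:sinkhorn}
Every positive matrix has scaling factors. They are unique up to the substitution $(\bx,\by)\mapsto(\lambda\bx,\lambda^{-1}\by)$ with $\lambda>0$.
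\end{thm}

Scaling is used to fit contingency tables, to compute entropic optimal transport~\cite{Cuturi}, and to normalize count data~\cite{LZK}; see~\cite{Idel} for a survey. Often one observes only a random nonnegative matrix $\At$, while the object of interest is its positive mean $A=\Ex[\At]$. Given scaling factors $(\bx,\by)$ of $A$, we study the error
\begin{equation}
\Err=\inf_{(\widetilde\bx,\widetilde\by)}\ \max\left\{\max_i\frac{|\widetilde x_i-x_i|}{x_i},\ \max_j\frac{|\widetilde y_j-y_j|}{y_j}\right\},
\end{equation}
where the infimum is over all scaling factors of $\At$. We set $\Err=\infty$ if there are none, so an upper bound on $\Err$ also asserts that $\At$ can be scaled. The value of $\Err$ does not depend on the choice of $(\bx,\by)$.

Our starting point is the work of Landa~\cite{Landa}, who considered the following condition for given $0<a\le b$ and $d>0$.
\begin{itemize}
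\item[(H1)] Each $\At_{ij}$ lies in a deterministic interval of length at most $d$ contained in $[a,b]$. The entries of each row are independent, and so are the entries of each column.
\end{itemize}
Put $C_p=\sqrt2\,bd/a^2$ and $C_e=1+2(b/a)^{7/2}$. Theorem 3 of~\cite{Landa} states that for $\delta\in(0,1]$, with probability at least
\begin{equation}\label{eq:landaprob}
1-2M\exp\left(-\frac{\delta^2}{C_p^2\|\bc\|_2^2}\right)-2N\exp\left(-\frac{\delta^2}{C_p^2\|\br\|_2^2}\right),
\end{equation}
the relative errors of the row factors and of the column factors are at most
\begin{equation}\label{eq:landaerr}
\frac{C_e\,\delta}{M\min_i r_i}\qquad\text{and}\qquad\frac{C_e\,\delta}{N\min_j c_j}.
\end{equation}
These bounds deteriorate quickly with $b/a$, and a single small prescribed sum can make them vacuous.

The closest later result we know of is due to Duan, Lyu and Powell~\cite[Theorem 2.11]{DLP}. It allows independent sub-exponential entries that may vanish. Its constants also grow polynomially with the range of the means and with the nonuniformity of $\br$ and $\bc$. For square Bernoulli matrices it requires density at least $N^{-1/4}$, up to logarithmic factors. There are deterministic stability estimates as well. Contraction in Hilbert's projective metric~\cite{FL} avoids the smallest prescribed sums, at the price of a constant that grows with $b/a$. The spectral estimate of Kwok, Lau and Ramachandran~\cite{KLR} permits zeros, but amplifies the error in the row and column sums by $\log N$ divided by a spectral gap. He~\cite{He} gives spectral conditions for scaling factors of polynomial or constant size.

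This paper finds the correct order of $\Err$. We first show that both quantities in~\eqref{eq:landaerr} can be replaced by $3\delta$ (Theorem~\ref{thm:three}). Our main result, Theorem~\ref{thm:main}, sharpens this to a bound that has a matching lower bound for arbitrary prescribed sums (Theorem~\ref{thm:lower} and Corollary~\ref{cor:rate}), and extends it to independent entries that may vanish. Theorem~\ref{thm:ds} settles doubly-stochastic scaling for all values of $b/a$. Theorems~\ref{thm:subexp} and~\ref{thm:heavy} concern unbounded entries, and Theorem~\ref{thm:op} concerns the scaled matrix. Section~\ref{sec:examples} contains examples, and Section~\ref{sec:proofs} the proofs.

\section{Main results}
The letter $C$ denotes a positive universal constant whose value may change between occurrences. In particular, it never depends on $a,b,d,\br,\bc,M$ or $N$.

\subsection{Concentration of matrix scaling factors}
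We begin with the statement that is easiest to compare with~\eqref{eq:landaerr}.

\begin{thm}[Concentration with an absolute constant]\label{thm:three}
Assume \textup{(H1)}. For every $\delta\in(0,1]$, we have $\Err\le3\delta$ with probability at least~\eqref{eq:landaprob}.
\end{thm}

Both quantities in~\eqref{eq:landaerr} are at least $3\delta$, so this contains~\cite[Theorem 3]{Landa}. It is still not optimal in general. To state the optimal bound, let
\begin{equation}
\gamma=\frac{d}{a+d},\qquad L=\frac{b(a+d)}{a^2}.
\end{equation}
List the columns in nonincreasing order of $c_j$, and let $J$ be the shortest initial segment for which $c(J)=\sum_{j\in J}c_j\ge1/L$. Define the probability vector $\widehat\bc=(c_j/c(J))_{j\in J}$, and obtain $\widehat\br$ from $\br$ in the same way. For a vector $w$ and $t>0$, put
\[
K(w,t)=\min_{w=w'+w''}\big\{\|w'\|_1+\sqrt t\,\|w''\|_2\big\}.
\]
This is the functional that describes the tails of Rademacher sums~\cite{MS}. If $w_1\ge w_2\ge\dots\ge0$ and $t\ge1$, it is within universal factors of $\sum_{j\le t}w_j+\sqrt t\,(\sum_{j>t}w_j^2)^{1/2}$, by Holmstedt's formula (see~\cite{MS}). Finally, set
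\begin{equation}
\Gamma(t_1,t_2)=\gamma\,\max\big\{K(\widehat\bc,t_1),\,K(\widehat\br,t_2)\big\}.
\end{equation}
Alongside (H1) we consider a condition that allows zero entries and allows $d$ to be much larger than $b$.
\begin{itemize}
\item[(H2)] Each $\At_{ij}$ lies in a deterministic interval of length at most $d$ contained in $[0,\infty)$, and $A_{ij}\in[a,b]$. All entries are independent.
\end{itemize}

\begin{thm}[Sharp concentration of scaling factors]\label{thm:main}
Assume \textup{(H1)} or \textup{(H2)}. If $t_1,t_2\ge1$ and $\Gamma(t_1,t_2)\le1/C$, then
\[
\Pr\{\Err>C\,\Gamma(t_1,t_2)\}\le C\big(Me^{-t_1}+Ne^{-t_2}\big).
\]
\end{thm}

Let $\rho=\max\{\|\br\|_\infty,\|\bc\|_\infty\}$. Since $K(w,t)\le\sqrt t\,\|w\|_2$, $\widehat c_j\le Lc_j$ and $\widehat r_i\le Lr_i$, a simple upper bound for $\Gamma$ is
\begin{equation}\label{eq:simple}
\Gamma(t,t)\le\sqrt t\,\min\left\{\frac{bd}{a^2}\max\{\|\br\|_2,\|\bc\|_2\},\ \frac da\sqrt{\frac{b\rho}{a+d}}\right\}.
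\end{equation}
The next theorem shows that $\Gamma$ cannot be improved, whatever the prescribed sums.

\begin{thm}[Lower bound]\label{thm:lower}
Let $0<d\le b-a$ and $M\ge2L$. For any $\br$ and $\bc$ there is a random matrix satisfying both \textup{(H1)} and \textup{(H2)} such that, for all $t>0$,
\[
\Pr\big\{\Err\ge\gamma K(\widehat\bc,t)/C\big\}\ge1-\exp\left(-\frac{Me^{-t}}{CL}\right).
\]
The same statement holds with $(N,\widehat\br)$ in place of $(M,\widehat\bc)$.
\end{thm}

For unbounded entries we have the following counterpart of the second bound in~\eqref{eq:simple}.

\begin{thm}[Sub-exponential entries]\label{thm:subexp}
Let the entries of $\At$ be independent and nonnegative, with means in $[a,b]$. Suppose that for some $v,d>0$ and all $i,j$,
\begin{equation}\label{eq:mgf}
\log\Ex\exp\big(u(\At_{ij}-A_{ij})\big)\le vA_{ij}u^2\qquad\text{whenever }|u|\le1/d.
\end{equation}
Let $t\ge1$ and $\eps_*=\sqrt{bv\rho t}/a+bd\rho t/a^2$. If $\eps_*\le1/C$, then $\Pr\{\Err>C\eps_*\}\le CMNe^{-t}$.
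\end{thm}

The moment condition $\Ex|\At_{ij}-A_{ij}|^k\le\frac12k!\,\sigma^2R^{k-2}$, $k\ge2$, assumed in~\cite{DLP} implies~\eqref{eq:mgf} with $v=\sigma^2/a$ and $d=2R$.

As in~\cite{Landa}, the proofs combine concentration of row and column sums with a stability argument at extremal indices, which goes back to Sinkhorn~\cite{Sinkhorn}. The gain comes from measuring the error of each row and column on its own scale, for which stability holds with a universal constant (Lemmas~\ref{lem:explicit} and~\ref{lem:barrier}). To handle zeros we use a leave-one-out argument, a technique applied to the related Bradley--Terry model in~\cite{CFMW}. We apply it to the classical convex potential of matrix scaling (see~\cite{Idel}), restricted to a cube, so that scalability need not be known in advance.

\subsection{Asymptotic convergence of scaling factors}
Now let $\min\{M,N\}\to\infty$. Unless stated otherwise, all parameters may vary with the dimensions. An event holds \emph{with high probability} if its probability tends to one.

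\begin{cor}[Exact worst-case rate]\label{cor:rate}
Put $\Gamma_*=\Gamma(\log M,\log N)$. Under \textup{(H1)} or \textup{(H2)}, we have $\min\{1,\Err\}\le C\Gamma_*$ with high probability. Conversely, suppose that $d\le b-a$ and $\min\{M,N\}\ge L^2$. Then, for any prescribed sums, there are matrices satisfying both conditions for which $\Err\ge\Gamma_*/C$ with high probability.
\end{cor}
\begin{proof}
For $\lambda\ge1$ we have $K(w,t)\le K(w,\lambda t)\le\sqrt\lambda\,K(w,t)$. The upper bound follows from Theorem~\ref{thm:main} with $t_1=2\log M$ and $t_2=2\log N$; it is trivial when $\Gamma(t_1,t_2)>1/C$. For the converse, assume by symmetry that $\Gamma_*=\gamma K(\widehat\bc,\log M)$. Apply Theorem~\ref{thm:lower} with $t=\frac14\log M$, for which $Me^{-t}/L\ge M^{1/4}$.
\end{proof}

When $d\le b-a$ we have $L^2\le(b/a)^4$. We do not remove this restriction on the dimensions for general prescribed sums, but we can do so in the doubly-stochastic case.

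\begin{thm}[Doubly-stochastic scaling]\label{thm:ds}
Let $M=N$, $r_i=c_j=1/N$, $\kappa=b/a>1$ and $d=b-a$. Put
\[
\eps_N=\min\big\{1,\ (\kappa-1)\sqrt{\log N/N}\big\}.
\]
Under \textup{(H1)}, we have $\min\{1,\Err\}\le C\eps_N$ with high probability. There are matrices with independent entries in $[a,b]$ for which $\Err\ge\eps_N/C$ with high probability.
\end{thm}

Thus (H1) forces $\Err\to0$ in probability if and only if $\kappa=o((N/\log N)^{1/2})$. The bounds \eqref{eq:landaprob}--\eqref{eq:landaerr} give this conclusion for $\kappa=o((N/\log N)^{1/11})$.

We can also say exactly how heavy the tails of the entries may be.

\begin{thm}[Exact tail condition]\label{thm:heavy}
Let $M=N$ and $r_i=c_j=1/N$. Fix $a$, $b$ and a random variable $\xi\ge0$ with mean one. Let $\At_{ij}=A_{ij}\xi_{ij}$, where $A_{ij}\in[a,b]$ and the $\xi_{ij}$ are independent copies of $\xi$. Then $\Err\to0$ in probability as $N\to\infty$ if and only if $u^2\Pr\{\xi>u\}\to0$ as $u\to\infty$.
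\end{thm}

\subsection{Concentration of $\Pt$ around $P$ in operator norm}
Let $\Pt$ and $P$ be the scaled versions of $\At$ and $A$.

\begin{thm}[Operator norm bound]\label{thm:op}
Suppose that the entries of $\At$ are independent and lie in $[a,b]$. There is a constant $C_\kappa$, depending only on $\kappa=b/a$, such that with probability at least $1-2e^{-(M+N)}$,
\[
\|\Pt-P\|_2\le C_\kappa\|\br\|_\infty\|\bc\|_\infty\sqrt{M+N}.
\]
\end{thm}

This improves the order of the bound in~\cite[Theorem 6]{Landa} by a factor of at least $\sqrt{\log\max\{M,N\}}$. In the doubly-stochastic case it gives $\|\Pt-P\|_2/\|P\|_2=O(N^{-1/2})$, the rate suggested by the simulations in~\cite{Landa}. We have not optimized $C_\kappa$.

\section{Examples}\label{sec:examples}
Let $M=N$. In the first two examples, $a$, $b$ and $d\le b-a$ are fixed.

\paragraph{Small prescribed sums.} If $r_i=c_i$ is proportional to $i$, then $1/(N\min_ir_i)$ has order $N$, and \eqref{eq:landaerr} does not give convergence. By Corollary~\ref{cor:rate}, the worst-case rate is $\sqrt{\log N/N}$.

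\paragraph{Power laws.} If $r_i=c_i$ is proportional to $i^{-\nu}$ with $\frac12<\nu<1$, Holmstedt's formula shows that the worst-case rate is $(\log N/N)^{1-\nu}$. Theorem~\ref{thm:three} gives only $N^{\nu-1}\sqrt{\log N}$. So $K$ cannot be replaced by a Euclidean norm in a sharp bound.

\paragraph{Sparse counts.} Bernoulli and Poisson entries satisfy~\eqref{eq:mgf} with $v=d=1$. For arbitrary prescribed sums, Theorem~\ref{thm:subexp} gives $\Err\le C\sqrt{b\rho\log N}/a$ with high probability, once this quantity is below a small constant. For doubly-stochastic scaling with bounded $b/a$, this covers densities down to a constant multiple of $\log N/N$, the order at which empty rows appear.

\paragraph{Zeros together with dependence.} One cannot combine the weak independence of (H1) with the zeros allowed by (H2). Following a construction in~\cite{Landa}, let $\At_{ij}=1+\sigma_i\sigma_j'$ with independent uniform signs $\sigma_i,\sigma_j'$. The entries are independent within rows and within columns, and have mean one. However, a doubly-stochastic scaling exists only if $\sum_i\sigma_i=\sum_j\sigma_j'$, which has probability $O(N^{-1/2})$.

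\section{Proofs}\label{sec:proofs}

\subsection{Notation and standard inequalities}
Dividing $\At,A,a,b,d,v$ by $a$, we assume from now on that $a=1$. Put $E=\At-A$. We regard the row and column index sets as disjoint: $i$ is always a row, $j$ is a column, and $k$ is either. Define
\[
p=\frac{\bx}{\|\bx\|_1},\quad q=\frac{\by}{\|\by\|_1},\quad \alpha_i=\sum_jq_jA_{ij},\quad \beta_j=\sum_ip_iA_{ij},\quad Z=\sum_{i,j}p_iq_jA_{ij}.
\]
The numbers $\alpha_i,\beta_j,Z$ lie in $[1,b]$. Since the entries of $P$ sum to one, $P_{ij}=p_iq_jA_{ij}/Z$, and therefore
\begin{equation}\label{eq:pq}
p_i=\frac{Zr_i}{\alpha_i}\le br_i,\qquad q_j=\frac{Zc_j}{\beta_j}\le bc_j.
\end{equation}
The scales on which we measure the errors of rows and columns are
\[
\theta_i=1+\sum_j\frac{q_jA_{ij}}{\beta_j},\qquad \theta_j=1+\sum_i\frac{p_iA_{ij}}{\alpha_i}.
\]
Writing $\mu_i=p_i$ and $\mu_j=q_j$, we have
\begin{equation}\label{eq:theta}
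1\le\theta_i\le2\alpha_i,\qquad1\le\theta_j\le2\beta_j,\qquad\sum_k\mu_k\theta_k=4.
\end{equation}

For $h\in\mathbb{R}^{M+N}$, let $z_{ij}=h_i-h_j$ and $\|h\|_\mu^2=\sum_k\mu_kh_k^2$. Let $\bar h_r=\sum_ip_ih_i$ and $\bar h_c=\sum_jq_jh_j$, and call $h$ \emph{centered} if $\bar h_r+\bar h_c=0$. Since $\sum_{i,j}p_iq_jz_{ij}^2=\|h\|_\mu^2-2\bar h_r\bar h_c$,
\begin{equation}\label{eq:complete}
\sum_{i,j}p_iq_jz_{ij}^2\le2\|h\|_\mu^2\ \text{ for all }h,\qquad \sum_{i,j}p_iq_jz_{ij}^2\ge\|h\|_\mu^2\ \text{ for centered }h.
\end{equation}
The numbers $x_ie^{h_i}$ and $y_je^{-h_j}$ are scaling factors of $\At$ exactly when
\begin{equation}\label{eq:scaling}
\sum_jq_j(\At_{ij}e^{z_{ij}}-A_{ij})=0\ \text{ for all }i,\qquad \sum_ip_i(\At_{ij}e^{z_{ij}}-A_{ij})=0\ \text{ for all }j.
\end{equation}
These equations describe the critical points of the convex function
\[
F(h)=\sum_{i,j}p_iq_j\big(\At_{ij}e^{z_{ij}}-A_{ij}z_{ij}\big),
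\]
which is unchanged when a constant is added to $h$. Hence a solution of~\eqref{eq:scaling} with $\max h-\min h=R$ gives $\Err\le e^{R/2}-1$. Transposition exchanges rows with columns and replaces $h$ by $-h$, so each argument about rows also applies to columns.

Let $X$ be a sum of independent centered variables. If they lie in intervals of lengths $\ell_n$, Hoeffding's inequality gives $\Pr\{|X|>u\}\le2\exp(-2u^2/\sum_n\ell_n^2)$. If they are bounded by $U$ in absolute value and $\operatorname{Var}X\le V$, the inequalities of Bernstein and Bennett give
\begin{equation}\label{eq:bern}
\Pr\big\{|X|>\sqrt{2Vt}+\tfrac23Ut\big\}\le2e^{-t},\qquad \Pr\{|X|>u\}\le2\Big(\frac{eV}{Uu}\Big)^{u/U};
\end{equation}
see~\cite[Chapter 2]{BLM}.

\subsection{Proof of Theorem~\ref{thm:three}}
The following deterministic lemma uses no upper bound on the entries.

\begin{lem}[Stability with an absolute constant]\label{lem:explicit}
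Let $0<\eps\le\frac12$. If $\At_{ij}\ge1$, $|\sum_jq_jE_{ij}|\le\eps$ and $|\sum_ip_iE_{ij}|\le\eps$ for all rows and columns, then $\Err\le6\eps$.
\end{lem}
\begin{proof}
By Theorem~\ref{thm:sinkhorn}, the system~\eqref{eq:scaling} has a solution $h$. It satisfies
\begin{equation}\label{eq:resid}
\Big|\sum_jq_j\At_{ij}(e^{z_{ij}}-1)\Big|\le\eps,\qquad\Big|\sum_ip_i\At_{ij}(e^{z_{ij}}-1)\Big|\le\eps.
\end{equation}
Let $h_+=\max h$, $h_-=\min h$ and $R=h_+-h_-$. Put $f=\log\sum_ip_ie^{h_i}$ and $g=-\log\sum_jq_je^{-h_j}$. At an index where $h$ is extremal, all terms of the corresponding sum in~\eqref{eq:resid} have the same sign. The inequality therefore remains true there with $1$ in place of $\At_{ij}$. Using $\log(1+\eps)\le\eps$ and $-\log(1-\eps)\le1.4\eps$, we get
\[
\begin{array}{ll}
h_+\le g+\eps\ \text{ if $h_+$ is attained at a row},& h_+\le f+1.4\eps\ \text{ if at a column},\\[2pt]
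h_-\ge g-1.4\eps\ \text{ if $h_-$ is attained at a row},\quad& h_-\ge f-\eps\ \text{ if at a column}.
\end{array}
\]
With $\omega=f-g$, all four combinations give
\begin{equation}\label{eq:cases}
R\le\max\{2.8\eps+\omega,\ 2\eps-\omega\},
\end{equation}
because this maximum is at least $2.4\eps$.

Shift $h$ so that $\|h\|_\infty=R/2$, which does not change $\omega$. Multiply the sums in~\eqref{eq:resid} by $p_ih_i$ and $-q_jh_j$, respectively, and add them. This gives $\sum_{i,j}p_iq_j\At_{ij}(e^{z_{ij}}-1)z_{ij}\le\eps R$. The terms are nonnegative, so $\At_{ij}$ can again be replaced by $1$. Since $e^\omega=\sum_{i,j}p_iq_je^{z_{ij}}$ and $u\mapsto(u-1)\log u$ is convex, Jensen's inequality yields
\begin{equation}\label{eq:jensen}
\omega(e^\omega-1)\le\eps R.
\end{equation}

Suppose that $R>5.5\eps$. By~\eqref{eq:cases} there are two possibilities. If $\omega\ge R-2.8\eps$, then
\[
\omega(e^\omega-1)\ge(R-2.8\eps)^2\ge2.7\eps\cdot\tfrac{2.7}{5.5}R>\eps R.
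\]
If $-\omega\ge R-2\eps$, then $-\omega\ge\frac7{11}R$, and $1-e^\omega\ge1-e^{-3.5\eps}\ge1.6\eps$ by concavity on $[0,\frac12]$. The product again exceeds $\eps R$. Both possibilities contradict~\eqref{eq:jensen}. Hence $R\le5.5\eps$, and $\Err\le e^{2.75\eps}-1\le6\eps$ by convexity on $[0,\frac12]$.
\end{proof}

By Hoeffding's inequality and~\eqref{eq:pq},
\[
\Pr\Big\{\Big|\sum_jq_jE_{ij}\Big|>\frac\delta2\Big\}\le2\exp\left(-\frac{\delta^2}{2b^2d^2\|\bc\|_2^2}\right),
\]
and likewise for columns. A union bound and Lemma~\ref{lem:explicit} with $\eps=\delta/2$ prove Theorem~\ref{thm:three}.\qed

\subsection{Lemmas supporting the proof of Theorem~\ref{thm:main}}
The first lemma tolerates the larger error $\eps\theta_k$ at index $k$, and it does not assume that $\At$ can be scaled. Let $Q=[-\frac12,\frac12]^{M+N}$. Call a matrix $B$ \emph{admissible} if $B_{ij}\ge1$ for all $i,j$, every row satisfies
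\[
\sum_jq_jB_{ij}\le2\alpha_i,\qquad1+\sum_j\frac{q_jB_{ij}}{\beta_j}\ge\frac{\theta_i}2,
\]
and the corresponding inequalities hold for every column. The matrix $A$ is admissible.

\begin{lem}[Weighted stability]\label{lem:barrier}
Let $\At$ be nonnegative, let $h$ minimize $F$ over $Q$, and let $B$ be admissible. Define $G$ by
\[
\At_{ij}e^{z_{ij}}-A_{ij}=B_{ij}(e^{z_{ij}}-1)+G_{ij}.
\]
If $0<\eps<1/110$, and $|\sum_jq_jG_{ij}|\le\eps\theta_i$ and $|\sum_ip_iG_{ij}|\le\eps\theta_j$ for all rows and columns, then $\Err\le110\eps$.
\end{lem}
\begin{proof}
Since $|z_{ij}|\le1$, we can write $B_{ij}(e^{z_{ij}}-1)=W_{ij}z_{ij}$ with $\frac12B_{ij}\le W_{ij}\le2B_{ij}$. Define a linear operator by
\[
(\Delta H)_i=\sum_jq_jW_{ij}(H_i-H_j),\qquad(\Delta H)_j=\sum_ip_iW_{ij}(H_j-H_i).
\]
The hypothesis says that $|\mu_k^{-1}\partial_kF(h)-(\Delta h)_k|\le\eps\theta_k$. Optimality on $Q$ therefore gives
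\begin{equation}\label{eq:kkt}
(\Delta h)_k\le\eps\theta_k\ \text{ if }h_k>-\tfrac12,\qquad(\Delta h)_k\ge-\eps\theta_k\ \text{ if }h_k<\tfrac12.
\end{equation}

We cancel the weights $\theta_k$ with the vector $\phi$ given by $\phi_i=1/\alpha_i$ and $\phi_j=1/\beta_j$. Its entries lie in $(0,1]$. By admissibility,
\[
(\Delta\phi)_i=\frac1{\alpha_i}\sum_jq_jW_{ij}-\sum_j\frac{q_jW_{ij}}{\beta_j}\le4-\frac12\Big(\frac{\theta_i}2-1\Big)=\frac92-\frac{\theta_i}4,
\]
and likewise for columns. Thus $H=h+4\eps\phi$ satisfies $(\Delta H)_k\le18\eps$ whenever $h_k>-\frac12$.

Let $k$ maximize $H$. If $h_k=-\frac12$, then $\max h\le\min h+4\eps$. If $h_k>-\frac12$ and $k$ is a row, then $\frac12\sum_jq_j(H_k-H_j)\le(\Delta H)_k\le18\eps$, so $\max h\le H_k\le\bar h_c+40\eps$. For a column the same holds with $\bar h_r$. In every case,
\[
\max h\le\max\{\bar h_r,\bar h_c\}+40\eps.
\]
The inequalities~\eqref{eq:kkt} also hold for $-h$, with the same operator $\Delta$. Hence $R=\max h-\min h$ satisfies $R\le|\bar h_r-\bar h_c|+80\eps$.

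Next, $h_k>\min h$ implies $h_k>-\frac12$. By Jensen's inequality, \eqref{eq:kkt} and~\eqref{eq:theta},
\[
\tfrac12(\bar h_r-\bar h_c)^2\le\sum_{i,j}p_iq_jW_{ij}z_{ij}^2=\sum_k\mu_k(h_k-\min h)(\Delta h)_k\le4\eps R.
\]
So $R\le\sqrt{8\eps R}+80\eps$, which implies $R\le110\eps<1$. A shift of $h$ therefore lies in the interior of $Q$. It is still a minimizer, so it solves~\eqref{eq:scaling}, and $\Err\le e^{55\eps}-1\le110\eps$.
\end{proof}

When $\At$ has zeros it is not admissible. We then take $B=A$, so that $G_{ij}=E_{ij}e^{z_{ij}}$, and we must control the dependence between $E$ and $z$. For this we use the connectivity property
\begin{equation}\label{eq:gap}
\sum_{i,j}p_iq_j\At_{ij}(h_i-h_j)^2\ge\tfrac14\|h\|_\mu^2\qquad\text{for all centered }h.
\end{equation}

\begin{lem}[Leaving out one row or column]\label{lem:loo}
Let $\At$ have independent nonnegative entries with means in $[1,b]$. Let $0<\eps\le1/C$ and $0\le\lambda\le\eps/(b\rho)$. Let $\Omega$ be the event that~\eqref{eq:gap} holds and $E_{ij}^2\le\lambda(A_{ij}+\At_{ij})$ for all $i,j$. Suppose that
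\begin{equation}\label{eq:rows}
\Pr\Big\{\Big|\sum_jq_jE_{ij}w_j\Big|>\eps\theta_i\Big\}\le\pi_1\qquad\text{for all $i$ and all deterministic }w\in[0,1]^N,
\end{equation}
and that the corresponding bound for columns holds with $\pi_2$. Then
\[
\Pr\{\Err>C\eps\}\le\Pr(\Omega^c)+2M\pi_1+2N\pi_2.
\]
\end{lem}
\begin{proof}
Let $h$ minimize $F$ over $Q$. Fix a row $i$, and let $F'$ be obtained from $F$ by replacing row $i$ of $\At$ with its mean. Let $h'$ be the minimizer of $F'$ over $Q$ of least Euclidean norm, and let $z'$ be its matrix of differences. Then $h'$ is independent of row $i$. Put
\[
\eta=\sum_jq_jE_{ij}e^{z'_{ij}},\qquad m=\Big(\sum_jq_jE_{ij}^2\Big)^{1/2}.
\]
Apply~\eqref{eq:rows} with $w_j=1$ and, conditionally on the other rows, with $w_j=e^{z'_{ij}-1}$. Outside an event of probability $2\pi_1$, we obtain
\[
\sum_jq_j\At_{ij}\le\alpha_i+\eps\theta_i\le2\alpha_i,\qquad|\eta|\le e\,\eps\theta_i.
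\]
Assume these inequalities and $\Omega$. By~\eqref{eq:pq},
\begin{equation}\label{eq:m}
p_im^2\le3\lambda p_i\alpha_i=3\lambda Zr_i\le3\eps.
\end{equation}

Let $\chi$ be the centered shift of $h-h'$, so that $\|\chi\|_\infty\le2$. Optimality gives
\[
\langle\nabla F(h),h-h'\rangle\le0\le\langle\nabla F'(h'),h-h'\rangle.
\]
Since $(e^u-e^{u'})(u-u')\ge e^{-1}(u-u')^2$ for $u,u'\in[-1,1]$, it follows from~\eqref{eq:gap} that
\begin{align*}
\frac1{4e}\|\chi\|_\mu^2&\le\langle\nabla F(h)-\nabla F(h'),h-h'\rangle\le\langle\nabla F'(h')-\nabla F(h'),h-h'\rangle\\
&=-p_i\sum_jq_jE_{ij}e^{z'_{ij}}(\chi_i-\chi_j)\le\big(\sqrt{p_i}\,|\eta|+e\,p_im\big)\|\chi\|_\mu.
\end{align*}
The last step uses $\sqrt{p_i}\,|\chi_i|\le\|\chi\|_\mu$ and the Cauchy--Schwarz inequality. Together with~\eqref{eq:m}, this gives $m\|\chi\|_\mu\le4e(\sqrt{3\eps}\,|\eta|+3e\eps)\le C\eps\theta_i$. Since $z_{ij}=z'_{ij}+\chi_i-\chi_j$,
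\[
\Big|\sum_jq_jE_{ij}e^{z_{ij}}\Big|=e^{\chi_i}\Big|\eta+\sum_jq_jE_{ij}e^{z'_{ij}}(e^{-\chi_j}-1)\Big|\le e^2\big(|\eta|+e^3m\|\chi\|_\mu\big)\le C\eps\theta_i.
\]
Take a union bound over all rows and columns, and apply Lemma~\ref{lem:barrier} with $B=A$.
\end{proof}

The last lemma verifies~\eqref{eq:gap}, even when a few rows or columns carry large weights.

\begin{lem}[Connectivity]\label{lem:gap}
Let $\At$ have independent nonnegative entries, and let $T$ satisfy $\Ex\min\{\At_{ij},T\}\ge\frac12$ for all $i,j$. Let $t_1,t_2\ge1$ and $\tau=1/400$. Suppose that $Tq(S)\le\tau$ for every set $S$ of at most $t_1$ columns, and $Tp(S)\le\tau$ for every set $S$ of at most $t_2$ rows. Then~\eqref{eq:gap} fails with probability at most $3Me^{-t_1}+2Ne^{-t_2}$.
\end{lem}
\begin{proof}
Let $Y_{ij}=\min\{\At_{ij},T\}/\Ex\min\{\At_{ij},T\}$. Then $\Ex Y_{ij}=1$, $0\le Y_{ij}\le2\At_{ij}$, $|Y_{ij}-1|\le2T$ and $\operatorname{Var}Y_{ij}\le2T$. As $T\ge\frac12$, the hypothesis forces $N>t_1$. Let $S$ consist of the $\lfloor t_1\rfloor$ columns with the largest $q_j$, so that $Tq_j\le2\tau/t_1$ for $j\notin S$.

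In the sum $\sum_jq_j(Y_{ij}-1)$, the columns in $S$ contribute at most $2\tau$ in absolute value. To the others we apply Bernstein's inequality with $U=V=4\tau/t_1$. We have $2\tau+\sqrt{8\tau}+\frac83\tau<\frac14$. Arguing likewise for columns, we find that outside an event of probability $2Me^{-t_1}+2Ne^{-t_2}$,
\begin{equation}\label{eq:deg}
\Big|\sum_jq_jY_{ij}-1\Big|\le\tfrac14\ \text{ for all }i,\qquad\Big|\sum_ip_iY_{ij}-1\Big|\le\tfrac14\ \text{ for all }j.
\end{equation}

Let $\Xi$ be the matrix with entries $\sqrt{p_iq_j}\,(Y_{ij}-1)$ and columns $\Xi_j$. On the event~\eqref{eq:deg},
\[
\|\Xi_j\|_2^2\le2Tq_j\sum_ip_i(Y_{ij}+1)\le5Tq_j.
\]
On that event, therefore, $\Xi\Xi^\top=\sum_jX_j$, where $X_j=\Xi_j\Xi_j^\top\mathbf{1}\{\|\Xi_j\|_2^2\le5Tq_j\}$. These matrices are independent and positive semidefinite. Since $\Ex[\Xi_j\Xi_j^\top]$ is diagonal and $Tp_i\le\tau$, we have $\Ex X_j\preceq2\tau q_j\,\mathrm{Id}$.

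The matrix Chernoff inequality~\cite[Theorem 1.1]{Tropp} implies the following for independent positive semidefinite $M\times M$ matrices of norm at most $U$: if the mean of their sum has norm at most $\nu$, then for $u\ge\nu$ the norm of the sum exceeds $u$ with probability at most $M(e\nu/u)^{u/U}$. Take $U=10\tau/t_1$, $\nu=2\tau$ and $u=15\tau$. Then $\|\sum_{j\notin S}X_j\|_2\le15\tau$ outside an event of probability $Me^{-t_1}$. Also $\sum_{j\in S}\|X_j\|_2\le5\tau$, so $\|\Xi\|_2\le\sqrt{20\tau}<\frac14$.

For centered $h$ we have $\bar h_r\bar h_c\le0$. Expanding the square and using~\eqref{eq:deg},
\[
\sum_{i,j}p_iq_jY_{ij}(h_i-h_j)^2\ge\tfrac34\|h\|_\mu^2-2\bar h_r\bar h_c-\|\Xi\|_2\|h\|_\mu^2\ge\tfrac12\|h\|_\mu^2.
\]
Since $\At_{ij}\ge Y_{ij}/2$, this proves~\eqref{eq:gap}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Write $\Gamma=\Gamma(t_1,t_2)$, and note that $\gamma L=bd$. The numbers $K(\widehat\bc,t_1)$ and $K(\widehat\br,t_2)$ are at most one. If one of them equals one, then $\gamma=\Gamma$ is small, so $|E_{ij}|\le d\le2\Gamma\le\frac14$. Lemma~\ref{lem:explicit}, applied to $2\At$ and $2A$ with $\eps=2d$, then gives $\Err\le24\Gamma$ almost surely. From now on both numbers are less than one.

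\paragraph{Bounds on the prescribed sums.} Put $t=t_1$ and $K=K(\widehat\bc,t)$. The definition of $K(w,t)$ gives
\begin{equation}\label{eq:dual}
\langle w,\zeta\rangle\le K(w,t)\qquad\text{whenever }\|\zeta\|_\infty\le1\text{ and }\|\zeta\|_2^2\le t.
\end{equation}
Take $w=\widehat\bc$ and all entries of $\zeta$ equal to $\min\{1,\sqrt{t/|J|}\}$. As $K<1$, we get $|J|\ge t/K^2>t\ge1$. Removing the last element of $J$ thus leaves at least half of its mass, and by minimality it leaves less than $1/L$. Hence $c(J)<2/L$, and
\begin{equation}\label{eq:margins}
Lc_j\le2\widehat c_j\quad(j\in J),\qquad Lc_j\le\frac2{|J|}\le\frac{2K^2}t\quad(j\notin J),\qquad Lc(S)\le2K\quad(|S|\le t).
\end{equation}
For the last inequality it suffices to consider the $|S|$ largest entries of $\bc$. They belong to $J$, and we apply~\eqref{eq:dual} to their indicator.

\paragraph{Concentration of weighted row sums.} Fix $i$ and $w\in[0,1]^N$. By~\eqref{eq:pq}, $dq_j\le\gamma Lc_j/\beta_j$.

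For $j\in J$ we can thus write $q_jE_{ij}w_j=2\gamma\widehat c_j\zeta_j$, where the $\zeta_j$ are independent, centered and bounded by one. Choose a decomposition $\widehat\bc=w'+w''$ attaining $K$. Bound the first part deterministically and the second by Hoeffding's inequality. With probability at least $1-2e^{-t}$,
\[
\Big|\sum_{j\in J}q_jE_{ij}w_j\Big|\le2\gamma\big(\|w'\|_1+\sqrt{2t}\,\|w''\|_2\big)\le\sqrt8\,\gamma K.
\]

For $j\notin J$ the summands are bounded by $2\gamma K^2/t$. If $\At_{ij}\in[\ell,\ell+d]$ with $\ell\ge0$, then
\begin{equation}\label{eq:var}
\operatorname{Var}\At_{ij}\le\Ex(\At_{ij}-\ell)^2\le d\min\{d,A_{ij}\}\le2d\gamma A_{ij},
\end{equation}
because $A_{ij}\ge1$ and $\min\{d,1\}\le2\gamma$. The sum over $j\notin J$ therefore has variance at most
\[
2\gamma\sum_{j\notin J}(dq_j)\,q_jA_{ij}\le\frac{4\gamma^2K^2}t\sum_j\frac{q_jA_{ij}}{\beta_j}\le\frac{4\gamma^2K^2\theta_i}t.
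\]
By Bernstein's inequality, its absolute value is at most $\sqrt8\,\gamma K\sqrt{\theta_i}+\frac43\gamma K^2$ with probability at least $1-2e^{-t}$. Since $2\sqrt8+\frac43<7$, this proves~\eqref{eq:rows} with $\eps=7\Gamma$ and $\pi_1=4e^{-t_1}$. The version for columns holds with $\pi_2=4e^{-t_2}$. So far we have used only independence within rows and within columns.

\paragraph{Conclusion under (H1).} Apply~\eqref{eq:rows} to each row with $w_j=1$ and with $w_j=1/\beta_j$, and do likewise for each column. All these bounds hold with probability at least $1-8Me^{-t_1}-8Ne^{-t_2}$. Since $\eps\le\frac12$, they imply by~\eqref{eq:theta} that $\At$ is admissible. Lemma~\ref{lem:barrier} with $B=\At$, for which $G=E$, gives $\Err\le110\eps$.

\paragraph{Conclusion under (H2).} We use Lemma~\ref{lem:loo} with $\lambda=d$. We have $E_{ij}^2\le d(A_{ij}+\At_{ij})$ almost surely. Also $db\rho=\gamma L\rho\le2\Gamma\le\eps$, by the last inequality in~\eqref{eq:margins} and its analogue for $\br$. It remains to verify~\eqref{eq:gap}.

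If $d\le\frac12$, then $\At_{ij}\ge\frac12$ and~\eqref{eq:gap} follows from~\eqref{eq:complete}. Otherwise $\gamma>\frac13$, and we take $T=1+d$. By~\eqref{eq:var}, the variable $X=\At_{ij}/A_{ij}\le\At_{ij}$ has $\Ex X=1$ and $\Ex X^2\le T$. Since $\min\{X,T\}\ge X-X^2/(4T)$, we get $\Ex\min\{\At_{ij},T\}\ge\frac34$. For a set $S$ of at most $t_1$ columns, \eqref{eq:pq} and~\eqref{eq:margins} give $Tq(S)\le Lc(S)\le2K\le6\Gamma$, and likewise for rows. Lemma~\ref{lem:gap} therefore applies when $\Gamma\le1/C$, and the proof is complete.\qed

\subsection{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:ds}}
We use two facts. The first is that
\begin{equation}\label{eq:low}
\text{if }\ \sum_jq_jE_{ij}\ge u\alpha_i\ \text{ for some $i$ and some }u\in[0,1],\ \text{ then }\ \Err\ge u/4.
\end{equation}
Indeed, any solution of~\eqref{eq:scaling} then has $e^{z_{ij}}\le1/(1+u)$ for some $j$. So one of the ratios $\widetilde x_i/x_i$ and $\widetilde y_j/y_j$ is at most $(1+u)^{-1/2}\le1-u/4$.

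The second is Montgomery-Smith's theorem~\cite{MS}: for independent uniform signs $\sigma_j$, any $w$ and any $t>0$, we have $\Pr\{\sum_j\sigma_jw_j\ge K(w,t)/C\}\ge e^{-Ct}/C$. Rescaling $t$ gives a universal $C_0\ge1$ such that
\begin{equation}\label{eq:ms}
\Pr\Big\{\sum_j\sigma_jw_j\ge K(w,t)/C_0\Big\}\ge e^{-t}/C_0.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $I$ consist of the $\lfloor M/(2L)\rfloor$ rows with the smallest prescribed sums. Then $|I|\ge M/(4L)$ and $r(I)\le1/(2L)$. With independent uniform signs $\sigma_{ij}$, set
\[
\At_{ij}=\begin{cases}1+\frac d2(1+\sigma_{ij}),&i\in I,\ j\in J,\\ b,&i\notin I,\ j\notin J,\\ 1,&\text{otherwise}.\end{cases}
\]
Both (H1) and (H2) hold. By~\eqref{eq:pq}, $p(I)\le1/(2(1+d))$. Hence $\beta_j=1+\frac d2p(I)\le\frac54$ for $j\in J$, and $\beta_j\ge b/2$ for $j\notin J$. Since $q_j$ is proportional to $c_j/\beta_j$, we have $q_j=q(J)\widehat c_j$ on $J$, and
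\[
q(J)\ge\frac{4/(5L)}{4/(5L)+2/b}\ge\frac2{7(1+d)}.
\]
Thus $\omega=\frac d2q(J)$ is at least $\gamma/7$. For $i\in I$ we have $\alpha_i=1+\omega$, so
\[
\frac1{\alpha_i}\sum_jq_jE_{ij}=\frac\omega{1+\omega}\sum_{j\in J}\sigma_{ij}\widehat c_j,\qquad\text{where}\quad\frac\omega{1+\omega}\ge\frac\gamma8.
\]
The rows are independent. By~\eqref{eq:ms} and~\eqref{eq:low}, we have $\Err\ge\gamma K(\widehat\bc,t)/(32C_0)$ with probability at least $1-\exp(-|I|e^{-t}/C_0)$. The second assertion follows by transposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ds}]
The upper bound follows from Corollary~\ref{cor:rate} and the second bound in~\eqref{eq:simple}.

For the lower bound we may assume $\kappa\le\sqrt{N/\log N}$, since the example for this value also serves for larger $\kappa$. Let $N$ be large and put $n=\lfloor N/(2\kappa^2)\rfloor$, so that $n\ge N/(4\kappa^2)\ge\frac14\log N$. For $1\le l\le\lfloor\kappa\rfloor$, choose disjoint row sets $I_l$ and disjoint column sets $J_l$, all of size $n$. Let $I'$ and $J'$ be their unions. Set $\At_{ij}=1+\frac{\kappa-1}2(1+\sigma_{ij})$ on each block $I_l\times J_l$, set $\At_{ij}=\kappa$ if $i\notin I'$ and $j\notin J'$, and set $\At_{ij}=1$ elsewhere.

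By~\eqref{eq:pq}, $p(I'),q(J')\le\frac12$ and $p(I_l),q(J_l)\le1/(2\kappa)$. It follows that $Z\ge\kappa/4$, and that $\alpha_i,\beta_j\le\frac54$ for $i\in I'$ and $j\in J'$. So $q_j$, which is constant on each $J_l$, is at least $\kappa/(5N)$ there.

Take $t=\frac14\log N\le n$. By~\eqref{eq:dual}, the all-ones vector $\mathbf{1}_n$ satisfies $K(\mathbf{1}_n,t)\ge\sqrt{nt}\ge\sqrt{N\log N}/(4\kappa)$. Moreover $|I'|\ge N/(8\kappa)\ge\sqrt N/8$, so $|I'|e^{-t}\to\infty$. By~\eqref{eq:ms}, with high probability some $i\in I'$ has
\[
\frac1{\alpha_i}\sum_jq_jE_{ij}\ge\frac45\cdot\frac{\kappa-1}2\cdot\frac\kappa{5N}\cdot\frac{\sqrt{N\log N}}{4\kappa C_0}=\frac{\kappa-1}{50C_0}\sqrt{\frac{\log N}N}.
\]
Now apply~\eqref{eq:low}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:subexp}}
For $U,V>0$, the choice $u=\min\{\sqrt{t/V},1/U\}$ gives
\begin{equation}\label{eq:chernoff}
Vu^2-u\big(2\sqrt{Vt}+2Ut\big)\le-t.
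\end{equation}
Hence a variable $X$ with $\log\Ex e^{uX}\le Vu^2$ for $|u|\le1/U$ satisfies $|X|\le2\sqrt{Vt}+2Ut$ with probability at least $1-2e^{-t}$. We check the hypotheses of Lemma~\ref{lem:loo} with $\eps=16\eps_*$ and $\lambda=16(v+d)t$. Since $\eps_*\le1$, we have $\lambda b\rho\le\eps$.

For $X=\sum_jq_jE_{ij}w_j$, the bounds~\eqref{eq:mgf} and $q_j\le b\rho/\beta_j$ allow $V=vb\rho\theta_i$ and $U=db\rho$. This proves~\eqref{eq:rows}, and its version for columns, with $\pi_1=\pi_2=2e^{-t}$.

For $X=E_{ij}$ we get $|E_{ij}|\le4\max\{\sqrt{vA_{ij}t},\,dt\}$ for all $i,j$, outside an event of probability $2MNe^{-t}$. As $|E_{ij}|\le A_{ij}+\At_{ij}$, this implies $E_{ij}^2\le\lambda(A_{ij}+\At_{ij})$.

To prove~\eqref{eq:gap}, let $\psi_{ij}=\sqrt{q_j}\,\mathbf{e}_i-\sqrt{p_i}\,\mathbf{e}_j\in\mathbb{R}^{M+N}$, where the $\mathbf{e}_k$ are the coordinate vectors. The inner product of $\psi_{ij}$ with $(\sqrt{\mu_k}\,h_k)_k$ is $\sqrt{p_iq_j}\,z_{ij}$. Thus $\sum_{i,j}\psi_{ij}\psi_{ij}^\top\preceq2\,\mathrm{Id}$ by~\eqref{eq:complete}, and $\|\psi_{ij}\|_2^2\le2b\rho$. Each matrix $X_{ij}=-E_{ij}\psi_{ij}\psi_{ij}^\top/A_{ij}$ is a random multiple of a fixed rank-one matrix. So~\eqref{eq:mgf} gives, for $0<u\le1/(2db\rho)$,
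\[
\sum_{i,j}\log\Ex e^{uX_{ij}}\preceq2vb\rho u^2\sum_{i,j}\psi_{ij}\psi_{ij}^\top\preceq4vb\rho u^2\,\mathrm{Id}.
\]
For independent symmetric random matrices, \cite[Theorem 3.6]{Tropp} states that
\[
\Pr\Big\{\lambda_{\max}\Big(\sum X_{ij}\Big)\ge y\Big\}\le e^{-uy}\operatorname{tr}\exp\Big(\sum\log\Ex e^{uX_{ij}}\Big).
\]
By~\eqref{eq:chernoff}, $\lambda_{\max}(\sum X_{ij})\le4\eps_*$ outside an event of probability $(M+N)e^{-t}$. In that case every centered $h$ satisfies
\[
\sum_{i,j}p_iq_j\At_{ij}z_{ij}^2\ge\sum_{i,j}p_iq_j\Big(1+\frac{E_{ij}}{A_{ij}}\Big)z_{ij}^2\ge(1-4\eps_*)\|h\|_\mu^2,
\]
which gives~\eqref{eq:gap}. Lemma~\ref{lem:loo} completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:heavy}}
Suppose that $u^2\Pr\{\xi>u\}\to0$. Fix a small $\eps>0$ and put $\zeta=\eps/(4b^2)$. We apply Lemma~\ref{lem:loo} with $\lambda=b\zeta N$, for which $\lambda b\rho=\eps/4$.

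With high probability all $\xi_{ij}$ are at most $\zeta N$. For large $N$ this gives $|E_{ij}|\le\lambda$, and hence $E_{ij}^2\le\lambda(A_{ij}+\At_{ij})$. Choose a constant $T$ with $\Ex\min\{\xi,T\}\ge\frac12$. Since $p_i,q_j\le b/N$, Lemma~\ref{lem:gap} applies with $t_1=t_2=2\log N$ for large $N$. Thus $\Pr(\Omega)\to1$.

Next, write $\sum_jq_jE_{ij}w_j=\sum_jq_jA_{ij}w_j(\xi_{ij}-1)$, with coefficients in $[0,b^2/N]$. Outside an event of probability $N\Pr\{\xi>\zeta N\}=o(1/N)$, we may replace each $\xi_{ij}$ in this row by $\min\{\xi_{ij},\zeta N\}$. The truncated variables have mean $1-o(1)$ and second moment $O(\log N)$. The truncated sum therefore has mean $o(1)$ and variance $O(\log N/N)$, and its centered terms are bounded by $\eps/4$. By Bennett's inequality in~\eqref{eq:bern}, it deviates from its mean by more than $\eps/2$ with probability $O((\log N/N)^2)$. These estimates are uniform in $i$ and $w$, and the same holds for columns. So we may take $\pi_1=\pi_2=o(1/N)$, and $\Pr\{\Err>C\eps\}\to0$. As $\eps$ was arbitrary, $\Err\to0$ in probability.

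Conversely, suppose that $u_n^2\Pr\{\xi>u_n\}$ is bounded away from zero along some sequence $u_n\to\infty$. Take $N=\lfloor u_n/(2b^2)\rfloor$. With probability bounded away from zero, some $\xi_{ij}$ exceeds $2b^2N$. Since $q_j\ge1/(bN)$ by~\eqref{eq:pq}, that row has $\sum_jq_j\At_{ij}\ge2b\ge2\alpha_i$. Then $\Err\ge\frac14$ by~\eqref{eq:low}.\qed

\subsection{Proof of Theorem~\ref{thm:op}}
Here $C_b$ denotes constants depending only on $b=\kappa$. Let $h$ be the centered solution of~\eqref{eq:scaling}. By~\eqref{eq:pq}, $x_iy_j/(r_ic_j)=Z/(\alpha_i\beta_j)\in[b^{-2},b]$. The same holds for the scaling factors of $\At$, whose entries also lie in $[1,b]$. Hence $|z_{ij}|\le3\log b$.

Put $\nu=\|p\|_\infty\|q\|_\infty\le b^2\|\br\|_\infty\|\bc\|_\infty$. Multiply the equations~\eqref{eq:scaling} by $p_ih_i$ and $-q_jh_j$ and add them. With~\eqref{eq:complete}, this gives
\[
C_b^{-1}\|h\|_\mu^2\le\sum_{i,j}p_iq_j\At_{ij}(e^{z_{ij}}-1)z_{ij}=-\sum_{i,j}p_iq_jE_{ij}(h_i-h_j)\le2\sqrt\nu\,\|E\|_2\|h\|_\mu.
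\]
So $\|h\|_\mu\le C_b\sqrt\nu\,\|E\|_2$. Now write
\[
Z(\Pt_{ij}-P_{ij})=(p_ie^{h_i})E_{ij}(q_je^{-h_j})+p_iq_jA_{ij}(e^{z_{ij}}-1).
\]
The first matrix on the right has operator norm at most $b^3\nu\|E\|_2$. By~\eqref{eq:complete}, the second has Frobenius norm at most $C_b\sqrt\nu\,\|h\|_\mu$. Therefore $\|\Pt-P\|_2\le C_b\nu\|E\|_2$. Finally, the entries of $E$ are independent, centered and bounded by $b$. By~\cite[Theorem 4.4.5]{Vershynin}, $\|E\|_2\le Cb(\sqrt M+\sqrt N+u)$ with probability at least $1-2e^{-u^2}$. Take $u=\sqrt{M+N}$.\qed

\end{document}
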